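# The Approximation Threshold of Online Matching with Controllable Rewards and Correlated Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Ride-sharing and crowdsourcing platforms often fix prices first and match participants later. Hikima et al. formalized this task as *Online Matching with Controllable Rewards and Arrival probabilities* (OM-CRA) and gave a $1/2$-approximation for arrivals that are independent over time. We determine the best polynomial-time ratio when demand and costs follow an arbitrary exogenous, observable process, known only through a conditional simulator. For unit-capacity reusable resources, the threshold is exactly $1/2$. For non-reusable resources of capacity $b$, it is exactly the $b$-unit ex-ante prophet constant $\gamma_b$, where $\gamma_1=1/2$.

Given a finite price list and expected rewards of at most one per period, our randomized algorithm earns $(\gamma_b-\varepsilon)\mathrm{OPT}-\delta$. For fixed $\varepsilon$, its running time is polynomial in the instance size, the horizon and $1/\delta$. Exceeding $\gamma_b$ by a constant is NP-hard, even for one resource and an explicit Markov chain. If prices can be revised online, the same method achieves the ratio $1-1/e-\varepsilon$ for unit-capacity reusable resources, with the same additive error. That error disappears for explicitly given independent arrivals.

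## 1 Introduction

A matching platform controls which resource serves each participant. Through its prices, it also controls whether the participant joins at all. OM-CRA [Hikima *et al.*, 2022] couples these decisions: the platform commits to a price for each participant group and period, and then matches online. That work obtains a $1/2$-approximation under a monotone hazard rate condition and independent arrivals.

Independence removes much of what makes commitment difficult. Rain, congestion and public events shift demand and costs for hours. Dispatch can react to them, whereas one published price table has to serve every scenario. The usual relaxation, which uses only marginal arrival probabilities, also has an unbounded gap under correlation [Aouad and Ma, 2022]. A relaxation that tracks the history avoids this gap, but its size is exponential in the horizon.

We settle the approximability of OM-CRA under general correlation. The market may be any observable process that the platform does not influence and can simulate conditionally on the past. Prices come from a finite list, expected rewards per period are at most one, and demand curves are arbitrary. The benchmark $\mathrm{OPT}$ is the best price table with the best online matching strategy.

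- **Algorithm (Theorem 1).** For fixed $\varepsilon$, we earn $(1/2-\varepsilon)\mathrm{OPT}-\delta$ with unit-capacity reusable resources, in time polynomial in the instance size and $1/\delta$. For non-reusable resources of capacity $b$, the ratio $1/2$ becomes $\gamma_b$.
- **Hardness (Theorem 8).** For every $b$, improving the ratio $\gamma_b$ by a constant is NP-hard. The constants $\gamma_b$ arose as information-theoretic limits against an ex-ante relaxation. Here they are exact computational limits against the online optimum.
- **Revisable prices (Theorem 6).** Without commitment, the ratio rises to $1-1/e-\varepsilon$ for unit-capacity reusable resources, against the best policy that may also revise its prices. To our knowledge, the best previous ratio for edge-weighted matching with such resources was $1/2$, even with independent arrivals and no pricing.

The algorithm is a primal-dual method on the tree of market histories. It needs only logarithmically many rounds, and each round changes each weight by a bounded factor. Rejection sampling can therefore reproduce any single update with a constant-factor overhead per round. The total cost is polynomial, and the tree is never constructed.

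**Notation.** We write $(s)_+=\max\{s,0\}$ and $[m]=\{1,\dots,m\}$. A *$p$-coin* is a Bernoulli variable with mean $p$.

## 2 Related Works

### 2.1 Online Bipartite Matching

For independent arrivals, ratio $1/2$ is known for reusable resources [Dickerson *et al.*, 2018; Rusmevichientong *et al.*, 2020]. For capacity $b$, the tight ratio against the ex-ante relaxation is $\gamma_b$ [Alaei, 2014; Jiang *et al.*, 2022]. Our rounding for committed prices uses these single-resource schemes.

Better ratios against the online optimum are known for non-reusable resources [Papadimitriou *et al.*, 2021; Braverman *et al.*, 2022]. Our rounding for revisable prices adapts the independent proposals of the latter work. [Cheng, 2026] obtains $1-1/e$ for reusable resources under adversarial arrivals, with vertex weights and one common duration.

Without pricing, [Aouad and Ma, 2022] obtain $\gamma_b$ in a random-horizon model. [Jiang, 2023] treats revenue management under an explicit Markov chain, with running time depending on the number of states.

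### 2.2 Pricing and Multistage Stochastic Optimization

[Hikima *et al.*, 2023] improve the approximation for wage setting in crowdsourcing, again with independent arrivals. [Penumatsa and Udwani, 2026] prove a tight $1-1/e$ for a different problem, sequential pricing with correlated buyers, by reducing it to submodular maximization.

Sampling solves certain multistage linear programs when the number of stages is constant [Swamy and Shmoys, 2005]. For long horizons, [Cetin *et al.*, 2025] and [Zhang and Jaillet, 2025] evaluate gradient methods lazily on the scenario tree, and we take this idea from them. The former is the closest work to our algorithm. It has additive error $\varepsilon T$ for horizon $T$, and its matching results assume bounded degree. We need a multiplicative error, apart from an inverse-polynomial term. We must also handle reuse, unbounded degree, and discrete prices shared by all scenarios.

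**Optimization Methods.** We use multiplicative dual updates [Plotkin *et al.*, 1995], the Prod update [Cesa-Bianchi *et al.*, 2007], counterfactual updates [Zinkevich *et al.*, 2007] and separated weight classes [Gupta and Peng, 2013]. Local simulation with constant overhead per level appears in [Kapralov *et al.*, 2020]. Our reduction uses Label Cover in the manner of [Feige, 1998].

## 3 Problem Formulation

### 3.1 Matching Procedure

**Notation.** There are resources $U$, participant groups $V$, a finite price list $X\subset\mathbb R$, and $T$ periods. Each resource has $b$ units. The *market* is a random sequence $(\omega_1,\dots,\omega_T)$ with finite support and an arbitrary joint distribution.

A *history* $h$ is a nonempty prefix of this sequence with probability $\mu(h)>0$. Its length is $|h|$, and $h\preceq h'$ means that $h$ is a prefix of $h'$. Put $\mu(h'\mid h)=\mu(h')/\mu(h)$ and $\langle f\rangle=\sum_h\mu(h)f(h)$, so that $\langle1\rangle=T$.

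A history determines the current participant's group $v(h)$ and acceptance function $p_h:X\to[0,1]$. For each resource $u$, it also determines a weight $w_{uh}\in\mathbb R$ and the distribution of a duration $c_{uh}\in[T]$. A sufficiently negative weight represents a missing edge.

**System Procedure.** The platform first commits to a table $\boldsymbol x\in X^{V\times[T]}$. We write $\boldsymbol x(h)=x_{v(h),|h|}$. In each period $t$:

1. The platform observes $\omega_t$, and hence the history $h$.
2. The participant accepts the price with probability $p_h(\boldsymbol x(h))$.
3. After an acceptance, the platform may assign a free unit of some resource $u$. It earns $\boldsymbol x(h)+w_{uh}$, and the unit returns in period $t+c_{uh}$. The platform learns the duration when the unit returns.

The platform's decisions do not affect the market. Given the market sequence, responses and durations use independent randomness.

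### 3.2 Applications

In ride-sharing, $\omega_t$ can include the weather, traffic conditions and the current trip request. Taxis are reusable resources with $b=1$. In crowdsourcing, wages are negative prices, and a task that needs $b$ answers is a non-reusable resource of capacity $b$.

The model of [Hikima *et al.*, 2022], restricted to a finite price list, is an instance of the *independent case*. In this case $\omega_t$ is a group drawn independently from an explicit distribution, and all data depend only on the group and the period.

### 3.3 Optimization Problem

Let $\mathrm{OPT}$ be the largest expected total reward over all tables and online matching strategies. Let $\mathrm{OPT}_{\rm rev}$ be the optimum with *revisable prices*, where the platform picks the price after step 1 using everything it has observed.

### 3.4 Assumption on the Input

**Assumption 1.** *A simulator draws $\omega_1$, and draws $\omega_{|h|+1}$ conditionally on any history $h$. The data of a given history can be evaluated. For all $h,x,u$, we have $p_h(x)(x+w_{uh})\le1$. Either $b=1$, or the resources are non-reusable, meaning that all durations equal $T$.*

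Let $N=\max\{|U|,|V|,|X|,T\}$. Simulator calls, arithmetic operations and random draws have unit cost. Some additive error is unavoidable with a simulator, since all the reward may lie on an event too rare to be sampled.

## 4 Proposed Method

Consider requests that are independently active with probabilities $\zeta_1,\zeta_2,\dots$, where $\sum_t\zeta_t\le b$. An online rule may serve at most $b$ of them. Let $\gamma_b$ be the largest constant such that, for every such finite sequence, some rule serves each request $t$ with probability at least $\gamma_b\zeta_t$. We use the following result.

**Fact A** [Alaei, 2014; Jiang *et al.*, 2022]. *A polynomial-time rule attains $\gamma_b$ while learning $\zeta_t$ only in period $t$. Before seeing whether request $t$ is active, it declares itself open, and this happens with probability $\gamma_b$. When open, it serves an active request. The first values are $\gamma_1=1/2$, $\gamma_2\approx0.6148$ and $\gamma_3\approx0.6741$.*

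**Theorem 1.** *Fix $b\ge1$ and $\varepsilon>0$. Under Assumption 1, for every $\delta\in(0,1)$, a randomized algorithm commits to a price table and then matches online, with expected reward at least $(\gamma_b-\varepsilon)\mathrm{OPT}-\delta$. Its expected total running time is polynomial in $N/\delta$.*

### 4.1 Relaxation on the Scenario Tree

We state the relaxation in a form that also covers revisable prices. There is a set $O$ of *options*, each belonging to one resource. We enlarge $N$ if necessary so that $|O|\le N$.

An *offer* is a triple $j=(h,x,o)$, with history $h_j=h$ and resource $u_j$. It has a reward $r_j\in[0,1]$. It also has a usage $a_j(h')\in[0,1]$ at each $h'\succeq h_j$, which does not increase as $h'$ is extended. Both can be evaluated. The offer is *posted* under $\boldsymbol x$ if $x=\boldsymbol x(h)$.

For a vector $\boldsymbol z\ge0$ supported on posted offers, define
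$$\mathrm{val}(\boldsymbol z)=\sum_j\mu(h_j)r_jz_j,\qquad \mathrm{load}_u(\boldsymbol z,h)=\sum_{j:\,u_j=u,\ h_j\preceq h}a_j(h)z_j .$$
Let $\hat f$ be the optimal value of
$$\text{(PA)}\quad\max_{\boldsymbol x,\boldsymbol z}\ \mathrm{val}(\boldsymbol z)\quad\text{s.t.}\quad\sum_{j:\,h_j=h}z_j\le1,\quad \mathrm{load}_u(\boldsymbol z,h)\le1\quad\forall u,h .$$
For committed prices, take $O=U$. For $j=(h,x,u)$, set
$$r_j=p_h(x)(x+w_{uh})_+,\qquad a_j(h')=\tfrac1b\,p_h(x)\Pr\big[c_{uh}>|h'|-|h|\big].\tag{1}$$

**Lemma 2.** *With the data (1), $\mathrm{OPT}\le\hat f$.*

Problem (PA) is exponentially large, and the discrete table makes it non-convex. We look for a short list of solutions that is good on average. A *plan* is a table $\boldsymbol x$ with a $0/1$ vector $\boldsymbol z$ that selects at most one posted offer at each history. A single plan may violate the load constraints.

**Lemma 3.** *Use the data (1). Suppose that plans $(\boldsymbol x^k,\boldsymbol z^k)_{k\in[K]}$ have average load at most $1+7\varepsilon$ at every $(u,h)$. Then a randomized table and matching strategy earn $\gamma_b/(1+7\varepsilon)$ times their average value. The strategy reads the vectors $\boldsymbol z^k$ only at histories that occur.*

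### 4.2 Primal-Dual Method for (PA)

We may assume that $M=1/\varepsilon$ is an integer and $M\ge10$. For a sufficiently large absolute constant $C_0$, set
$$\eta=\varepsilon^3,\qquad\sigma=\frac{\delta}{C_0MN^3},\qquad K=\Big\lceil\frac{2M^M\ln(1/\sigma)}{\eta\varepsilon}\Big\rceil .$$

**Cells.** An offer has *level* $i\ge0$ if $M^{-i-1}<r_j\le M^{-i}$. Draw $\theta$ uniformly from $\{0,\dots,M-1\}$. Delete all levels congruent to $\theta$ modulo $M$, and all offers with $r_j<N\sigma$.

A *band* is a maximal run of remaining levels. A *cell* $B$ is a nonempty set consisting of all remaining offers with a given history, price and band. Let $s_B\le1$ be the upper end of the reward range of its band. Then $r_j\le s_B\le M^Mr_j$ for $j\in B$. Rewards in different bands differ by a factor of at least $M$.

**Variables.** The method maintains primal weights $q_j$ and dual weights $d_u(h)$. For $j\in B$, put
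$$Q_B=1+\sum_{i\in B}q_i,\qquad P_j=\sum_{h\succeq h_j}\mu(h\mid h_j)\,a_j(h)\,d_{u_j}(h),$$
$$\alpha_j=\frac{Mr_j}{Mr_j+P_j},\qquad y_j=\frac{\alpha_jq_j}{Q_B}.$$
Let $L_u(h)$ be the sum of $a_j(h)y_j$ over offers posted under the current table with $u_j=u$ and $h_j\preceq h$. Let $L^-_u(h)$ omit the terms with $h_j=h$. Define
$$\ell_u(h)=\frac{ML_u(h)}{M+L_u(h)},\qquad\beta_u(h)=\frac{M}{M+L^-_u(h)},\qquad\beta_j=\beta_{u_j}(h_j).$$
The *gain* of an offer, posted or not, is
$$g_j=\alpha_j(\beta_j^2r_j-P_j)=r_j\big(\alpha_j\beta_j^2-M(1-\alpha_j)\big).\tag{2}$$
Let $G_B=\sum_{j\in B}q_jg_j/Q_B$. Let $G_{vt}(x)$ be the sum of $\mu(h)G_B$ over cells with price $x$ whose history $h$ has length $t$ and group $v$. It depends on the current table only through periods before $t$.

The factor $\alpha_j$ bounds gains by $Mr_j$ in absolute value. The factor $\beta_j^2$ keeps the expected load of one plan below about $M$. These two bounds allow a constant step size.

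**Algorithm 1.** Initialize every $q_j$ and $d_u(h)$ to $\sigma$. For $k=1,\dots,K$, perform the following steps with fresh independent randomness.

1. *Prices.* For $t=1,\dots,T$ and each $v$, choose $x^k_{vt}$ to maximize $G_{vt}$, with expected shortfall at most $\sigma$.
2. *Plan.* At each $h$, pick at most one offer from each posted cell, taking $j$ with probability $y_j$. For each $u$, draw one $\beta_u(h)^2$-coin, and discard the picked offers of $u$ if it is zero. Let $\boldsymbol z^k$ select the survivor of largest reward, if there is one.
3. *Signals.* For each remaining offer, let $\hat g_j=r_j(I-MI')$, where $I$ is an $\alpha_j\beta_j^2$-coin and $I'$ is a $(1-\alpha_j)$-coin. For each $(u,h)$, let $\hat\ell_u(h)$ be $M$ times an $(\ell_u(h)/M)$-coin.
4. *Updates.* For $j\in B$, multiply $q_j$ by $1+\eta\hat g_j/s_B$. Multiply $d_u(h)$ by $1+\eta(\hat\ell_u(h)-1)$.

Finally, call $h$ *overloaded* if the average load of the $K$ plans exceeds $1+7\varepsilon$ at $(u,h)$ for some $u$. Set all plans to zero at overloaded histories and their extensions.

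**Proposition 4.** *The resulting plans always have average load at most $1+7\varepsilon$ at every $(u,h)$. Their expected average value is at least $(1-9\varepsilon)\hat f-\delta$.*

### 4.3 Implementation by Sampling

Algorithm 1 defines exponentially many signals. We evaluate only those that are requested.

**Proposition 5.** *The $K$ tables can be computed, and the plans then evaluated online along the market sequence, in expected time $2^{O(K)}\,\mathrm{poly}(N/\sigma)$.*

For fixed $\varepsilon$, we have $K=O(\log(N/\delta)+1)$. Theorem 1 therefore follows from Lemmas 2 and 3 and Propositions 4 and 5, after dividing $\varepsilon$ by $16$.

### 4.4 Revisable Prices

A different choice of options in (PA), with a different rounding, gives a larger ratio when prices need not be committed.

**Theorem 6.** *Fix $\varepsilon>0$, let $b=1$, and let Assumption 1 hold. With revisable prices, a randomized policy earns at least $(1-1/e-\varepsilon)\mathrm{OPT}_{\rm rev}-\delta$ in expectation, in expected time polynomial in $N/\delta$.*

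**Corollary 7.** *In the independent case with $b=1$, and for fixed $\varepsilon>0$, an expected polynomial-time policy with revisable prices earns at least $(1-1/e-\varepsilon)\mathrm{OPT}_{\rm rev}$. No bound on the rewards is needed.*

With $|X|=1$, Corollary 7 covers the reusable-resource model of [Dickerson *et al.*, 2018], with the online optimum as the benchmark.

## 5 Hardness of Approximation

The ratio in Theorem 1 is optimal for every capacity.

**Theorem 8.** *For every $b\ge1$ and $\varepsilon>0$, there is a constant $F>0$ such that it is NP-hard to distinguish $\mathrm{OPT}\ge F$ from $\mathrm{OPT}\le(\gamma_b+\varepsilon)F$. This holds under Assumption 1 with one non-reusable resource, constant $T$ and $|X|$, step-function demand, and a market given as an explicit time-inhomogeneous Markov chain.*

Suppose a polynomial-time algorithm earned $(\gamma_b+2\varepsilon)\mathrm{OPT}-\varepsilon F/2$. Estimating its reward by simulation would separate the two cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. Since non-reusable resources are a special case of reusable ones, $1/2$ is also the threshold for unit-capacity reusable resources.

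In the reduction, prices control the *correlation* between profitable arrivals. A satisfying assignment gives prices under which at most $b$ profitable participants appear, so all can be served. If no good assignment exists, every table produces nearly the same marginals with conditionally independent arrivals. The platform then faces a worst-case prophet instance.

## 6 Conclusion

Under general exogenous correlation, the polynomial-time threshold of OM-CRA is $1/2$ for unit-capacity reusable resources and $\gamma_b$ for non-reusable resources of capacity $b$, up to an inverse-polynomial additive error. With revisable prices, $1-1/e-\varepsilon$ is attainable at unit capacity.

The exponent of our running time is $(1/\varepsilon)^{O(1/\varepsilon)}$, so the algorithm is a theoretical one. The hardness proof needs correlation, and we do not determine the threshold for independent arrivals or for revisable prices.

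## 7 Proof

### 7.1 Proof of Lemma 2

Fix an optimal table and strategy. For a posted offer $j=(h,x,u)$, let $z_j$ be the probability of assigning $u$, given history $h$ and an acceptance. Put $z_j=0$ if $p_h(x)=0$. These probabilities sum to at most one at each history, and $\mathrm{val}(\boldsymbol z)\ge\mathrm{OPT}$.

Given $h$, the future market is independent of the responses and decisions so far. Hence $b\cdot\mathrm{load}_u(\boldsymbol z,h')$ is the expected number of units of $u$ in use in period $|h'|$, given $h'$. This number is at most $b$. □

### 7.2 Proof of Lemma 3

Draw $k_1,\dots,k_T$ independently and uniformly from $[K]$, and commit to $x_{vt}=x^{k_t}_{vt}$. If participant $t$ accepts and plan $k_t$ selects resource $u$, send a request to $u$ with probability $1/(1+7\varepsilon)$.

Condition on the market sequence, with histories $h_1,\dots,h_T$. The requests to $u$ are then independent over time, with probabilities
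$$\zeta_t=\frac1{(1+7\varepsilon)K}\sum_kp_{h_t}(\boldsymbol x^k(h_t))\,z^k_{(h_t,\boldsymbol x^k(h_t),u)}.$$
The platform can compute $\zeta_t$ in period $t$.

For non-reusable resources, the load bound gives $\sum_t\zeta_t\le b$, and we apply Fact A.

For $b=1$, it gives $\lambda_t:=\sum_{s<t}\zeta_s\Pr[c_{uh_s}>t-s]\le1$. If $u$ is free, declare it open with probability $1/(2-\lambda_t)$, and serve a request exactly when it is open. By induction on $t$, the resource is free with probability $1-\lambda_t/2$ and open with probability $1/2$.

In both cases, $u$ is open with probability $\gamma_b$, independently of $k_t$ and the current response. Summing the rewards and averaging over the market proves the claim. □

### 7.3 Proof of Proposition 4

Fix $\theta$ until Step 4. Superscript $k$ denotes a value in round $k$, before its update. A bar denotes the expected average over rounds: $\overline Y=K^{-1}\sum_k\mathbb E\,Y^k$. Every update factor has the form $1+s$ with $|s|\le\eta M$, so $s^2\le\eta\varepsilon$. We use $\ln(1+s)\ge s-s^2$ and $(1+s)^{-1}\le1-s+2s^2$.

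In each round, define
$$W=\sum_{j\text{ posted}}\mu(h_j)y_j\beta_j^2r_j,\qquad D=\sum_u\langle d_u\rangle,$$
$$\Phi=\sum_{j\text{ posted}}\mu(h_j)y_jP_j=\sum_u\langle d_uL_u\rangle .$$

**Step 1: the dual weights.** Since $\ell_u\le L_u$,
$$\mathbb E D^{k+1}\le(1-\eta)\mathbb ED^k+\eta\,\mathbb E\Phi^k .$$
We have $y_jP_j\le M$, so $\Phi^k\le MN^2$. Also $D^1\le\sigma N^2$ and $\eta K\ge1$. Induction and summation give, respectively,
$$\mathbb ED^{K+1}\le MN^2,\qquad\overline D\le\overline\Phi+\sigma N^2.\tag{3}$$
Call $h$ *light* if $\mathbb E\,d_u^{K+1}(h)\le1/\sigma$ for every $u$. By (3), the other histories have total $\mu$-measure at most $\sigma MN^2$.

At a light history, Jensen's inequality gives
$$2\ln(1/\sigma)\ge\mathbb E\ln\big(d_u^{K+1}(h)/\sigma\big)\ge\eta K\big(\overline{\ell_u(h)}-1-\varepsilon\big).$$
Thus $\overline{\ell_u(h)}\le2$. Because $1-\beta_u(h)\le\varepsilon\ell_u(h)$, we obtain
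$$\overline{\beta_u(h)^2}\ge1-4\varepsilon\quad\text{for light }h.\tag{4}$$

**Step 2: the primal weights.** For a cell $B$ and an offer $j\in B$, the updates give
$$\mathbb E\ln Q_B^{K+1}\le N\sigma+\frac{\eta K}{s_B}\overline{G_B},$$
$$\mathbb E\ln q_j^{K+1}\ge\ln\sigma+\frac{\eta K}{s_B}\overline{g_j}-\frac{K\eta^2M^2r_j^2}{s_B^2}.$$
We have $Q_B^{K+1}\ge\max\{1,q_j^{K+1}\}$. Moreover, both $\eta M^2r_j^2/s_B$ and $s_B\ln(1/\sigma)/(\eta K)$ are at most $\varepsilon r_j$. Therefore
$$\overline{G_B}\ge(\overline{g_j}-2\varepsilon r_j)_+-N\sigma.\tag{5}$$
The identity $(1-\alpha_j)r_j=\varepsilon\alpha_jP_j$ and (2) also give
$$g_j\ge\beta_j^2r_j-(1+\varepsilon)P_j.\tag{6}$$

Fix an optimal solution $(\boldsymbol x^*,\boldsymbol z^*)$ of (PA), independently of $\theta$. Let $\hat f_\theta$ be its value on the remaining offers. Its feasibility implies, in every round,
$$\sum_j\mu(h_j)z_j^*P_j=\sum_u\big\langle d_u\,\mathrm{load}_u(\boldsymbol z^*,\cdot)\big\rangle\le D.\tag{7}$$

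Consider the cells posted under $\boldsymbol x^*$. There are at most $N$ at each history. At light histories, combine the inequalities (5) with weights $z_j^*$, which sum to at most one. At other histories, use $\overline{G_B}\ge-N\sigma$. With (4), (6) and (7), this yields
$$\sum_{v,t}\overline{G_{vt}(x^*_{vt})}\ge\big((1-6\varepsilon)\hat f_\theta-(1+\varepsilon)\overline D\big)_+-O(\sigma MN^3).$$
The positive part is justified by using $\overline{G_B}\ge-N\sigma$ for all cells.

In round $k$, we have $\sum_{v,t}G_{vt}(x^k_{vt})=W^k-\Phi^k$. By the choice of prices, $\overline W-\overline\Phi$ satisfies the same lower bound, with a further error of at most $\sigma N^2$. In particular, $\overline\Phi\le\overline W+O(\sigma MN^3)$. Substituting (3) now gives
$$(1+\varepsilon)\overline W\ge(1-6\varepsilon)\hat f_\theta-O(\sigma MN^3).\tag{8}$$

**Step 3: the loads.** Fix $(u,h)$ and let $\Lambda^k=\mathrm{load}_u(\boldsymbol z^k,h)$ before the final truncation. Condition on everything through the choice of $\boldsymbol x^k$. Let $h_t$ be the prefix of $h$ of length $t$, and put
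$$e_t=\min\Big\{1,\sum_{j\text{ posted at }h_t,\ u_j=u}a_j(h)y_j\Big\},\qquad S_t=\sum_{s\le t}e_s .$$
The variable $\Lambda^k$ is a sum of independent $[0,1]$ variables, one for each prefix. The $t$-th has mean at most $\beta_u(h_t)^2e_t$.

Usage does not increase along a path, so $L_u^-(h_t)\ge S_{t-1}$. Also $S_{|h|}\le L_u(h)$. Consequently,
$$\mathbb E\Lambda^k\le\sum_t\frac{M^2e_t}{(M+S_{t-1})^2}\le(1+\varepsilon)\sum_t\Big(\frac{M^2}{M+S_{t-1}}-\frac{M^2}{M+S_t}\Big)\le(1+\varepsilon)\ell_u(h).$$

Let $\eta'=\eta/(1+2\varepsilon)$, so that $(e^{\eta'}-1)(1+\varepsilon)\le\eta$. Write $d^k=d^k_u(h)$. Under the same conditioning,
$$\mathbb E\,e^{\eta'\Lambda^k}\le e^{\eta\ell_u(h)},\qquad\mathbb E\,[d^k/d^{k+1}]\le e^{-\eta(\ell_u(h)-1-2\varepsilon)}.$$
These two variables are conditionally independent. Multiplying over rounds and removing the conditioning gives
$$\mathbb E\big[e^{\eta'\sum_k\Lambda^k}\,\sigma/d^{K+1}\big]\le e^{\eta'K(1+2\varepsilon)^2}.$$
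If $h$ is light, the Cauchy–Schwarz inequality implies
$$\mathbb E\,e^{\eta'\sum_k\Lambda^k/2}\le\sigma^{-1}e^{\eta'K(1+2\varepsilon)^2/2}.$$
By Markov's inequality and $\varepsilon\le1/10$,
$$\Pr\Big[\sum_k\Lambda^k>(1+7\varepsilon)K\Big]\le\sigma^{-1}e^{-\eta'K(3\varepsilon-4\varepsilon^2)/2}\le\sigma^{-1}e^{-\eta\varepsilon K}\le\sigma.$$
The market therefore meets an overloaded history with probability at most $\sigma MN^2+\sigma N^2$. Hence truncation costs $O(\sigma MN^3)$ in expected average value.

After truncation, the load bound holds everywhere. Indeed, nothing is selected from the first overloaded history onward, and earlier usage can only decrease.

**Step 4: the value.** The survivors at a history belong to distinct bands. The largest of their rewards is thus at least $1-\varepsilon$ times their sum. Before truncation, the expected average value of the plans is therefore at least $(1-\varepsilon)\overline W$.

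Finally, $\mathbb E_\theta\hat f_\theta\ge(1-\varepsilon)\hat f-\sigma N^2$. Together with (8), this gives expected average value at least $(1-9\varepsilon)\hat f-O(\sigma MN^3)$. The error is at most $\delta$ when $C_0$ is large enough. □

### 7.4 Proof of Proposition 5

**A sampling rule.** Suppose a collection of items has weights at stages $1,2,\dots$. From stage $n$ to stage $n+1$, each weight is multiplied by an item-dependent factor $\varphi\in[1/\kappa,\kappa]$.

To draw an item in proportion to its weight at stage $n+1$, draw from stage $n$ and accept with a $(\varphi/\kappa)$-coin. Repeat until an item is accepted. The draw is exact and takes at most $\kappa^2$ trials in expectation.

We apply this rule to three collections. Each includes a dummy item of constant weight.

**(a) A cell $B$.** The items are its offers, with weights $q^n_j$, and a dummy of weight $1$. Here $\kappa=2$, and a factor is read from one signal of round $n$. Stage 1 is explicit.

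**(b) An offer $j$.** The items are the histories $h\succeq h_j$, with weights $\mu(h\mid h_j)a_j(h)d^n_{u_j}(h)$, and a dummy of weight $Mr_j$. Again $\kappa=2$, and a factor is read from one signal. Drawing the dummy at stage $n$ is an $\alpha^n_j$-coin.

For stage 1, propose the dummy with weight $Mr_j$, or a period $t\ge|h_j|$ with weight $\sigma$ each. Always accept the dummy. For a period $t$, simulate an extension $h$ of length $t$ and accept it with probability $a_j(h)$. Since $r_j\ge N\sigma$, each trial returns the dummy with probability at least $1/2$. In particular, $\alpha_j^1\ge1/2$.

In (a) and (b), implement the coin by drawing $\xi$ uniformly from $[0,2]$ and accepting if $\xi\le\varphi$. Let $Z^n$ be the total weight at stage $n$. Since $\varphi\ge1/2$, the accepted trial has $\xi\le1/2$ with probability
$$\frac{1/4}{\mathbb E\varphi/2}=\frac{Z^n}{2Z^{n+1}}.\tag{9}$$
Thus one draw at stage $n+1$ also provides a coin for this ratio.

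**(c) A load $L_u(h)$ or $L_u^-(h)$ in round $k$.** The items are the offers in that sum, with weights $a_j(h)y^n_j$ for $n\le k$, and a dummy of weight $M$. The table $\boldsymbol x^k$ determines the items at *every* stage, so it may differ arbitrarily from earlier tables. Take $\kappa=8$. The required coin has mean
$$\frac{y_j^{n+1}}{8y_j^n}=\frac{q_j^{n+1}}{2q_j^n}\cdot\frac{Q_B^n}{2Q_B^{n+1}}\cdot\frac{Mr_j+P_j^n}{2(Mr_j+P_j^{n+1})}.$$
We obtain it from one signal and two independent uses of (9).

For stage 1, propose offers with the explicit weights $a_j(h)\sigma/Q_B^1$ and the dummy with weight $M$. Accept an offer with an $\alpha^1_j$-coin, and always accept the dummy. Drawing the dummy at stage $k$ is a $(1-\ell_u(h)/M)$-coin for $L_u(h)$, and a $\beta_u(h)$-coin for $L_u^-(h)$.

**Cost of one signal.** A signal of round $k$ needs $O(1)$ draws at stage $k$. Fix all earlier signals, the table $\boldsymbol x^k$, and a round $i<k$. Let $A_n$ bound the expected number of round-$i$ signals read directly by a stage-$n$ draw of type (a) or (b). Define $A'_n$ likewise for type (c). Both are zero for $n\le i$. For $n\ge i$, Wald's identity allows
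$$A_{n+1}=4(A_n+1),\qquad A'_{n+1}=64(A'_n+1+2A_{n+1}).$$
Hence, for an absolute constant $C$, a signal of round $k$ reads at most $C^{k-i}$ signals of round $i$ in expectation. The same recursion bounds its other work by $C^k\mathrm{poly}(N)$.

**Prices and plans.** To estimate $G_{vt}(x)$, simulate a history $h$ of length $t$. If $v(h)\ne v$, return zero. Otherwise return $\sum_B\sum_{j\in B}q_j\hat g_j/Q_B$ over the cells at $(h,x)$, using fresh copies of $\hat g_j$. These copies need only the entries of $\boldsymbol x^k$ that have already been chosen.

This estimate is unbiased and has absolute value at most $MN$. With $\lceil4M^2N^3/\sigma^2\rceil$ samples per price, the expected largest error over $X$ is at most $\sigma/2$. The empirical maximizer therefore has expected shortfall at most $\sigma$.

Evaluating all plans at one history takes $O(KN)$ draws. Overloading depends only on the plans along the current path. Thus prices and plans directly request $n_0=\mathrm{poly}(N,K,1/\sigma)$ draws and signals.

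**Total cost.** Evaluate each signal when it is first requested, and store it. Its own random bits are independent of the earlier rounds, of the table of its round, and of the event that it is requested. If $n_i$ is the expected number of evaluated signals of round $i\ge1$, then
$$n_i\le n_0C^K+\sum_{k>i}n_kC^{k-i}.$$
Backward induction gives $n_iC^i\le2^{K-i}C^{2K}n_0$. The total expected work is $2^{O(K)}\mathrm{poly}(N/\sigma)$. □

### 7.5 Proof of Theorem 6

**An enlarged market.** Give participant $t$ an independent uniform variable $\xi_t\in[0,1]$. Call $x$ *acceptable* if $\xi_t\le p_{h_t}(x)$. Also draw a potential duration for every pair $(u,t)$. The enlarged market additionally reveals, in period $t$, which prices were acceptable in earlier periods and which earlier potential durations have expired. It has finite support and can be simulated.

The platform can maintain this process while it runs. It samples $\xi_t$ conditionally on the observed response, or unconditionally if it made no quote. It also samples the durations of matches that it does not make. The resulting process has the stated law and is independent of the random bits used for plans and proposals.

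**The relaxation.** Use (PA) with a trivial table and options $O=U\times X$. An offer $j$ with history $h$ and option $(u,x)$ has reward $p_h(x)(x+w_{uh})_+$. Set $a_j(h)=1$. At later histories, set $a_j=1$ if $x$ was acceptable and the corresponding duration has not expired. Otherwise set $a_j=0$.

An optimal policy may be assumed to choose its price and its intended free resource, if any, before seeing the response. Let $z_j$ be the probability that it chooses $j$, given $h_j$. For each fixed random seed, at most one chosen offer contributes to any load. Averaging over seeds shows that $\boldsymbol z$ is feasible, so $\hat f\ge\mathrm{OPT}_{\rm rev}$.

**Rounding.** Now let $\boldsymbol z$ be the average of the plans from Propositions 4 and 5, divided by $1+7\varepsilon$. It is feasible, and $\mathbb E\,\mathrm{val}(\boldsymbol z)\ge(1-16\varepsilon)\hat f-\delta$. Let $\lambda_u(h)$ be the part of its load at $(u,h)$ that comes from strict prefixes of $h$.

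Each resource runs a virtual copy with its own random bits. If the copy of $u$ is free at $h$, it proposes at most one of its offers, choosing $j$ with probability $z_j/(1-\lambda_u(h))$. Here $0/0=0$, and the load constraint ensures that these probabilities sum to at most one. If the proposed price is acceptable, the copy becomes busy for the potential duration, whether or not the real resource is used.

The platform follows the proposal with the largest reward. This is feasible, since a resource is free whenever its copy is free.

Condition on the plans and the enlarged market sequence. The copies are independent. By induction, copy $u$ is busy at $h$ with probability $\lambda_u(h)$, and it proposes $j$ with probability $z_j$.

For $\tau\ge0$, let $m_\tau\le1$ be the sum of $z_j$ over offers at $h$ with $r_j>\tau$. One of these offers is proposed with probability at least $1-e^{-m_\tau}\ge(1-1/e)m_\tau$. Integrating over $\tau$, the expected largest proposed $r_j$ is at least $(1-1/e)\sum_{j:h_j=h}r_jz_j$.

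Now remove the conditioning. The current response uses fresh randomness, so following $j$ earns $r_j$ in expectation. Summing over periods and rescaling $\varepsilon$ proves the theorem. □

### 7.6 Proof of Corollary 7

Let $\nu_{vt}$ be the probability of group $v$ in period $t$, and let $p_{vt}$ be its acceptance function. Put
$$r^*=\max_{u,v,t,x}\nu_{vt}\,p_{vt}(x)(x+w_{uvt})_+\le\mathrm{OPT}_{\rm rev}.$$
We may assume that $r^*>0$.

In each period, with probability $\varepsilon$, ignore the real participant and substitute one from a uniformly random group who rejects every price. This simulates an independent instance with
$$\nu'_{vt}=(1-\varepsilon)\nu_{vt}+\varepsilon/|V|,\qquad p'_{vt}=(1-\varepsilon)\nu_{vt}p_{vt}/\nu'_{vt}.$$

Its optimum is at least $(1-\varepsilon)\mathrm{OPT}_{\rm rev}$. Indeed, under independence, an optimal policy can specify a price and a resource for every group at the start of a period, and can disregard participants who reject. In the new instance, each acceptance has $1-\varepsilon$ times its original probability. We can run the original policy by supplying the missing probability with imaginary acceptances, which preserves a $1-\varepsilon$ fraction of its reward.

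All new expected rewards $p'_{vt}(x)(x+w_{uvt})$ are at most $|V|r^*/\varepsilon$. Divide by this bound and apply Theorem 6 with $\delta=\varepsilon^2/|V|$. In the original units, the additive loss is $\varepsilon r^*\le\varepsilon\,\mathrm{OPT}_{\rm rev}$. Rescaling $\varepsilon$ completes the proof. □

### 7.7 Proof of Theorem 8

We use the hardness of Label Cover [Arora *et al.*, 1998; Raz, 1998]. An instance is a bipartite graph on $V\cup V'$ with a map $\psi_{vv'}:[A]\to\Sigma$ on each edge. A labeling assigns labels in $[A]$ to $V$ and labels in $\Sigma$ to $V'$. It satisfies an edge if the map sends the label of $v$ to that of $v'$. For every $\tau>0$, there are constant-size alphabets for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges, or every labeling satisfies at most a $\tau$ fraction.

**A prophet instance.** By the definition of $\gamma_b$, there is $\boldsymbol\zeta\in[0,1]^m$ with $\sum_i\zeta_i\le b$ for which no online rule attains the service probabilities $(\gamma_b+\varepsilon/2)\boldsymbol\zeta$. The attainable vectors form a downward-closed polytope. Separation therefore gives rewards $\boldsymbol\rho\in[0,1]^m$ for which the optimal online value $J$ satisfies
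$$J<(\gamma_b+\varepsilon/2)F,\qquad F:=\sum_i\zeta_i\rho_i>0.\tag{10}$$
By continuity, we may take $\boldsymbol\zeta$ and $\boldsymbol\rho$ rational.

The polytope $\{\boldsymbol\zeta\in[0,1]^m:\sum_i\zeta_i\le b\}$ is integral. Hence there is a rational distribution $\mathcal D$ on subsets of $[m]$ of size at most $b$ with marginals $\boldsymbol\zeta$. Choose $\tau$ such that $m\sqrt\tau\le\varepsilon F/2$.

**The market.** The groups are $V$ and the price list is $X=[A]$. There is one non-reusable resource of capacity $b$. The horizon consists of $m$ blocks of $A$ periods.

At the start, the market draws $v'\in V'$ with probability proportional to its degree. It also draws independent sets $H(\lambda)\sim\mathcal D$ for all $\lambda\in\Sigma$. In each block $i$, it independently draws a uniform neighbor $v_i$ of $v'$ and a uniform shift $s_i\in[A]$.

Period $n$ of block $i$ has group $v_i$. It *tests* the price $\hat x\in[A]$ congruent to $n+s_i$ modulo $A$, and has weight $\rho_i-\hat x$. If $i\in H(\psi_{v_iv'}(\hat x))$, the participant accepts exactly the prices at most $\hat x$. Otherwise the participant rejects every price.

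The state $(v',H,v_i,s_i)$ defines a Markov chain with polynomially many states. An accepted price $\hat x$ yields reward $\rho_i\le1$, and any lower price yields at most zero. Thus Assumption 1 holds. Call a period *useful* if its price equals $\hat x$ and is accepted. Only useful periods can give positive reward.

**Completeness.** Suppose a labeling satisfies all edges. Use the label of $v$ as its price in every period, and let $\lambda$ be the label of $v'$. Block $i$ tests the price of $v_i$ exactly once, and that period is useful exactly when $i\in H(\lambda)$. There are at most $b$ such blocks, so all can be served. Thus $\mathrm{OPT}\ge F$.

**Soundness.** Suppose every labeling satisfies at most a $\tau$ fraction of the edges, and fix any table. Let $\kappa_{v'i}$ be the distribution of $\psi_{vv'}(x_{v,(i,n)})$ for a uniform neighbor $v$ of $v'$ and a uniform $n\in[A]$. For each $i$,
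$$\mathbb E_{v'}\max_\lambda\kappa_{v'i}(\lambda)\le\tau.\tag{11}$$
To see this, label each $v'$ by a maximizer, draw one uniform $n$, and label each $v$ by $x_{v,(i,n)}$. The left side of (11) is the expected fraction of satisfied edges.

Let $Y_i$ be the number of useful periods in block $i$. Given $(v',H)$, the blocks are independent. Each period tests a uniformly distributed price, so
$$\zeta_i':=\mathbb E[Y_i\mid v',H]=\sum_\lambda\kappa_{v'i}(\lambda)\,\mathbf 1[i\in H(\lambda)].$$
The table does not depend on $H$. Hence, given $v'$, the variable $\zeta_i'$ has mean $\zeta_i$ and variance at most $\sum_\lambda\kappa_{v'i}(\lambda)^2\le\max_\lambda\kappa_{v'i}(\lambda)$. By (11),
$$\mathbb E|\zeta_i'-\zeta_i|\le\sqrt\tau.\tag{12}$$

Let $J_i(s)$ be the optimal value of the prophet instance from request $i$ onward with $s$ units, so that $J=J_1(b)$. For $s\ge1$, put $\Delta=J_{i+1}(s)-J_{i+1}(s-1)\ge0$. Then
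$$J_i(s)=J_{i+1}(s)+\zeta_i(\rho_i-\Delta)_+ .$$
Each $J_i$ is concave by backward induction. It is a convex combination of $J_{i+1}$ and the supremal convolution of $J_{i+1}$ with the sequence $(0,\rho_i)$.

Serving $n\le\min\{Y_i,s\}$ useful periods of block $i$ therefore gives
$$n\rho_i+J_{i+1}(s-n)\le J_{i+1}(s)+Y_i(\rho_i-\Delta)_+ .$$
Given $(v',H)$, the right side has expectation at most $J_i(s)+|\zeta_i'-\zeta_i|$. Backward induction over the independent blocks shows that every strategy earns at most $J+\sum_i|\zeta_i'-\zeta_i|$ in conditional expectation. By (10) and (12),
$$\mathrm{OPT}\le J+m\sqrt\tau\le(\gamma_b+\varepsilon)F.\qquad\square$$

## References

[Alaei, 2014] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

[Aouad and Ma, 2022] A. Aouad and W. Ma. A nonparametric framework for online stochastic matching with correlated arrivals. arXiv:2208.02229.

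[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

[Braverman *et al.*, 2022] M. Braverman, M. Derakhshan, and A. Molina Lovett. Max-weight online stochastic matching: Improved approximations against the online benchmark. In *EC*, 2022.

[Cesa-Bianchi *et al.*, 2007] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[Cetin *et al.*, 2025] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[Cheng, 2026] Y. Cheng. Achieving $1-1/e$ in online matching with unit-capacity reusable resources. arXiv:2611.40846.

[Dickerson *et al.*, 2018] J. Dickerson, K. Sankararaman, A. Srinivasan, and P. Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. In *AAAI*, 2018.

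[Feige, 1998] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.

[Gupta and Peng, 2013] M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In *FOCS*, 2013.

[Hikima *et al.*, 2022] Y. Hikima, Y. Akagi, N. Marumo, and H. Kim. Online matching with controllable rewards and arrival probabilities. In *IJCAI*, 2022.

[Hikima *et al.*, 2023] Y. Hikima, Y. Akagi, H. Kim, and T. Asami. An improved approximation algorithm for wage determination and online task allocation in crowd-sourcing. In *AAAI*, 2023.

[Jiang, 2023] J. Jiang. Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829.

[Jiang *et al.*, 2022] J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *SODA*, 2022. arXiv:2107.02058.

[Kapralov *et al.*, 2020] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

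[Papadimitriou *et al.*, 2021] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*, 2021.

[Penumatsa and Udwani, 2026] S. Penumatsa and R. Udwani. Sequential pricing with deadlines and correlated buyers. arXiv:2607.04027.

[Plotkin *et al.*, 1995] S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 1995.

[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[Rusmevichientong *et al.*, 2020] P. Rusmevichientong, M. Sumida, and H. Topaloglu. Dynamic assortment optimization for reusable products with random usage durations. *Management Science*, 2020.

[Swamy and Shmoys, 2005] C. Swamy and D. Shmoys. Sampling-based approximation algorithms for multi-stage stochastic optimization. In *FOCS*, 2005.

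[Zhang and Jaillet, 2025] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

[Zinkevich *et al.*, 2007] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.
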